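\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress,super]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Exact Design Criterion for Identifiability in Dynamic Causal Modeling of Functional MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Shortened Title:} Exact Design Criterion for Dynamic Causal Modeling

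\bigskip

\noindent\textbf{Abstract:} Dynamic causal modeling (DCM) describes directed connectivity among $d$ brain regions by a bilinear differential equation driven by $m$ stimuli. Fales, Song, and Lazar proved that a canonical version of this model is identifiable under four sufficient conditions, which include long stimulus blocks and real eigenvalues. They asked what can be said for event-related designs and short blocks. We answer with a necessary and sufficient condition. Let $d\ge2$, and consider any stimulus sequence that is constant between scans. The fully connected model is locally identifiable at almost every parameter value if and only if the sequence, with one rest interval adjoined, contains $d+1$ disjoint affine bases of $\R^m$. The order of the stimuli is irrelevant. When the condition fails, we find the exact dimension of the set of equivalent parameters. When it holds, one further scan, preceded by randomly timed stimuli, gives global identifiability almost everywhere with no restriction on the eigenvalues. For designs in which enough conditions recur, we also determine exactly when the eigenvalue assumption can be dropped. Finally, we carry the results over to the observed signal with an unknown intercept.

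\bigskip

\noindent\textbf{Keywords:} bilinear system, event-related design, identifiability, matroid union, aliasing

\section{Introduction}

A differential equation model is structurally identifiable when its noiseless output determines its parameters.\cite{bellman} If the system is driven by inputs and sampled along a single trajectory, this property depends on the experiment as well as on the model. For linear and affine systems without changing inputs, the problem is well understood.\cite{stanhope,duan,wang} The sampled states must span the state space, so that they determine the transition matrix, and that matrix must have only one admissible logarithm.\cite{culver} Failure of the second requirement is called aliasing.\cite{phillips,yue}

In functional magnetic resonance imaging (fMRI), dynamic causal modeling (DCM) uses a bilinear system to describe how $d$ brain regions respond to $m$ stimuli and to one another.\cite{friston} Its identifiability has mostly been examined numerically.\cite{arand} Fales et al\cite{fales} introduce Canonical DCM (CDCM), in which the hemodynamic response is a known filter, and prove an identifiability theorem for it (their Theorem~3). They assume that the experiment contains blocks of at least $d+1$ consecutive transitions under a constant stimulus (A1), that $m+1$ such blocks have affinely independent stimulus vectors (A2), that the system matrix in each of these blocks has distinct real eigenvalues (A3), and that the first $d+1$ states of each are affinely independent (A4). Their proof recovers one affine system from each block. It does not apply when stimuli change rapidly, and they leave event-related designs and shorter blocks as open problems.

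The wider literature on system identification does not settle these problems. Sontag et al\cite{swm} show that pulses of all widths identify generic bilinear systems, using a family of continuously observed experiments. Sontag\cite{sontag} shows that $2k+1$ generic experiments distinguish all distinguishable values of $k$ parameters. For a single continuously observed experiment, Boull\'e et al\cite{boulle} prove that either no input or almost every random input identifies a linearly parameterized analytic system. Petreczky and Bako\cite{petreczky} construct persistently exciting inputs for discrete-time switched systems. These results concern inputs that are generic or specially constructed, whereas an fMRI design is a prescribed, usually binary, sequence. Petrica and Popescu\cite{petrica} study generic local identifiability from discrete observations, and Gong\cite{gong} reduces it, for partially observed linear recursions, to finding one parameter value at which a Jacobian has full rank. We know of no result that determines which input sequences admit such a value for a sampled bilinear system.

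This paper makes three contributions. First, and principally, we compute the generic rank of the Jacobian for every design that is constant between scans. This gives a necessary and sufficient condition for local identifiability at almost every parameter value. The condition depends only on how often each stimulus vector occurs, and it can hold even when no stimulus vector occurs twice. Second, we pass from local to global identifiability. Any design that meets the condition becomes globally identifying after one more scan with randomly timed stimuli. For a class of designs containing all those of Fales et al,\cite{fales} we also give an exact criterion for global identifiability without random timing, together with a pointwise statement that includes their theorem. Third, we treat the intercept of the observation model as unknown.

Section~\ref{sec:example} gives a motivating design, and Section~\ref{sec:methods} specifies the model. Section~\ref{sec:id} states the results and outlines their proofs. Section~\ref{sec:app} applies them to common designs, and Section~\ref{sec:disc} discusses what remains open. Complete proofs are in the Supplementary Materials.

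\section{Motivating Design Example}\label{sec:example}

Consider $d=7$ regions and a $2\times2$ factorial experiment with conditions $(0,0)$, $(1,0)$, $(0,1)$, and $(1,1)$. The fully connected model has $161=7\cdot23$ connectivity parameters, so at least 23 transitions between scans are needed. Suppose that the four conditions occupy 5, 6, 6, and 6 intervals, interleaved in any order.

No block is long enough for (A1). Pooling the intervals that share a condition does not help, because eight transitions are needed to determine an affine map of $\R^7$, and seven to determine a linear one. Any identification must therefore use the relation between the four conditions. This relation is linear in the system matrices, but the data constrain only their exponentials. Moreover, the states at which the exponentials are tested cannot be chosen, since each is produced by the preceding transition.

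Our main theorem shows that this design is nevertheless locally identifying at almost every parameter value, for every ordering of its 23 intervals. If the counts are changed to 5, 12, 3, and 3, then for every ordering almost every parameter value lies on a 28-dimensional manifold of values that fit the data equally well.

\section{Methods}\label{sec:methods}

\subsection{Model Specification}

Let $m\ge1$. The neural state $z(t)\in\R^d$ responds to the stimulus vector $u(t)\in\R^m$ according to\cite{friston,fales}
\begin{equation}\label{eq:ode}
\dot z(t)=A(u(t))\,z(t)+Cu(t),\qquad A(u)=A+\sum_{i=1}^m u_iB_i,\qquad z(0)=s.
\end{equation}
The parameter $\theta=(A,B_1,\dots,B_m,C)$ ranges over a real vector space $\Theta$ of dimension $dp$, where
\[
p=(d+1)(m+1)-1 .
\]
A \emph{hypothesis} is a subspace $\Hyp\subseteq\Theta$ obtained by setting some entries to zero while leaving the diagonal of $A$ free. The fully connected model is $\Hyp=\Theta$.

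Scans occur at times $t_j=jr$, where $r>0$ is the repetition time, and we write $f[j]=f(t_j)$. In CDCM the mean blood-oxygen-level-dependent (BOLD) signal is
\begin{equation}\label{eq:bold}
\mathbb{E}\,y[j]=\beta+\sum_{i=1}^{j}h[i]\,z[j-i],\qquad j=1,\dots,N+1 .
\end{equation}
Here $\beta\in\R^d$ is an intercept and $h$ is a known response function with $h(0)=0$. If $h(r)\ne0$ and $\beta$ is known, this triangular system determines $z[0],\dots,z[N]$.\cite{fales} We first study identifiability from these states and return to $\beta$ in Theorem~\ref{thm:bold}.

\subsection{Sampled Dynamics under an Arbitrary Design}

A \emph{design} is a sequence $u[0],\dots,u[N-1]$ in $\R^m$, with $u(t)=u[j]$ on $[t_j,t_{j+1})$. Binary and graded stimuli are both allowed. The distinct values in the sequence form the set $\U$ of \emph{conditions}, and the zero vector is called \emph{rest}. Let $\T_u=\{j:u[j]=u\}$ and $n_u=|\T_u|$.

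Put $x=(1,z^\top)^\top$, with coordinates numbered $0,\dots,d$. Solving \eqref{eq:ode} over one interval gives
\begin{equation}\label{eq:step}
x[j+1]=T_{u[j]}\,x[j],\qquad T_u=e^{rM(u)},\qquad
M(u)=\begin{pmatrix}0&0\\ Cu&A(u)\end{pmatrix}.
\end{equation}
Two consequences will be used repeatedly. Because $M(u)$ is affine in $u$, its values on an \emph{affine basis}, meaning $m+1$ affinely independent points, determine $\theta$. Because each $T_u$ is invertible, the map $s\mapsto z[j]$ is an affine bijection for fixed $\theta$. In particular, it does not matter whether the record begins at $t_0$ or, as in the main theorem of Fales et al,\cite{fales} at $t_1$: one can move the time origin and recover $s$ afterwards.

\section{Identifiability of Model Parameters}\label{sec:id}

Let $Z(s,\theta)=(z[0],\dots,z[N])$. This is an analytic map on $\R^d\times\Theta$.

\begin{definition}\label{def:id}
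The \emph{fiber} of $(s,\theta)$ is the set of all $(s',\theta')\in\R^d\times\Theta$ with $Z(s',\theta')=Z(s,\theta)$. The pair $(s,\theta)$ is \emph{identifiable} if it is the only point of its fiber, and \emph{locally identifiable} if it is an isolated point of its fiber.
\end{definition}

The first notion is the global one used by Fales et al.\cite{fales} Competing parameters are never restricted. ``Almost every'' refers to Lebesgue measure on $\R^d\times\Theta$ unless a hypothesis is named, so it implies probability one under any prior with a density.

\subsection{Arbitrary Designs}

The \emph{extended list} of a design is $0,u[0],\dots,u[N-1]$. The extra rest entry reflects the fact that the driving term $Cu$ is known to vanish at rest. Our basic condition is the following.

\begin{itemize}
\item[(D1)] The extended list contains $d+1$ disjoint sublists, each of which is an affine basis of $\R^m$.
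\end{itemize}

Sublists are disjoint when they use different positions in the list, and their entries need not be consecutive. To measure how far a design is from (D1), let $\nu(F)$ be the number of entries of the extended list that lie outside an affine subspace $F\subseteq\R^m$. Define the \emph{deficiency}
\begin{equation}\label{eq:def}
\delta=\max_F\,\{(d+1)\codim F-\nu(F)\}.
\end{equation}
The maximum includes $F=\emptyset$, with codimension $m+1$, and $F=\R^m$, so $\delta\ge0$. By the matroid union theorem,\cite{edmonds,oxley} (D1) holds exactly when $\delta=0$ (see Supplementary Material~\ref{app:aux}).

\begin{theorem}\label{thm:main}
Let $d\ge2$. For every design, the Jacobian of $Z$ has rank
\[
d+d(p-\delta)
\]
outside the zero set of a nonzero analytic function. Consequently:
\begin{itemize}
\item[(a)] If (D1) holds, almost every $(s,\theta)$ is locally identifiable, and its fiber has finitely many points in each bounded set.
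\item[(b)] If (D1) fails, then for almost every $(s,\theta)$ the fiber is, near $(s,\theta)$, a manifold of dimension $d\delta>0$.
\end{itemize}
\end{theorem}

The upper bound on the rank is a dimension count: a perturbation of $M$ that vanishes on $F$ can be detected only during intervals whose stimulus lies outside $F$. The content of the theorem is that there is no other obstruction. For matrices whose blocks carry independent generic weights, the link between rank and matroid union is classical and underlies several results in rigidity theory.\cite{whiteley} Here the weights all come from one trajectory and are not independent.

The proof has three steps. We first show that the eigenvalues of the matrices $T_u$ may be treated as variables unrelated to $\theta$, provided that all the $T_u$ have the same determinant. This idea is in the spirit of Ax's theorem on exponentials,\cite{ax} although our argument is elementary. We then evaluate the Jacobian at a diagonal system, where it splits into one block for each region. Finally, we choose the freed eigenvalues so that the terms of a suitable minor cannot cancel.

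Theorem~\ref{thm:main} leaves a countable ambiguity. The next result removes it by randomizing stimulus onsets, a practice known in fMRI as jittering.

\begin{theorem}\label{thm:jitter}
Let $d\ge2$ and assume (D1). Fix $N'>N$ and vectors $v_0,\dots,v_L$ that affinely span $\R^m$. Continue the experiment on $[t_N,t_{N'})$ by presenting $v_0,\dots,v_L$ in turn, for positive durations $\tau_0,\dots,\tau_L$ that sum to $t_{N'}-t_N$. For almost every choice of durations, almost every $(s,\theta)$ is identifiable from $z[0],\dots,z[N]$ and $z[N']$.
\end{theorem}

Taking $N=p$ and $N'=p+1$, we obtain global identifiability from $(d+1)(m+1)$ intervals with binary stimuli, without blocks and without real eigenvalues. This is within one interval of the lower bound $p$ given by counting parameters. The proof shows that each of the countably many competitors survives only for a null set of durations. Varying a switching time is the device of Sontag et al,\cite{swm} and adding an observation at an incommensurate time is a known remedy for aliasing in linear systems.\cite{petrica} Theorem~\ref{thm:main} is what allows a single extra scan to suffice here.

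\subsection{Designs with Recurring Conditions}

We now keep all onsets on the scan grid and assume that some conditions recur often enough to be studied separately.

\begin{itemize}
\item[(D2)] The set $\U$ contains an affine basis $v_0,\dots,v_m$ with $n_{v_i}\ge d+1$ when $v_i\neq0$ and $n_{v_i}\ge d$ when $v_i=0$.
\item[(D3)] Every affine hyperplane of $\R^m$ misses at least two points of $\U\cup\{0\}$.
\end{itemize}

Assumptions (A1)--(A2) imply (D2), and (D2) implies (D1). For a given parameter value, consider two further conditions at each $v_i$.

\begin{itemize}
\item[(P1)] The states $z[j]$, $j\in\T_{v_i}$, span $\R^d$ affinely when $v_i\ne0$ and linearly when $v_i=0$.
\item[(P2)] The matrix $A(v_i)$ has real eigenvalues, and none of its Jordan blocks is repeated.
\end{itemize}

\begin{theorem}\label{thm:recur}
Assume (D2).
\begin{itemize}
\item[(a)] Every $(s,\theta)$ satisfying (P1)--(P2) is identifiable. For every hypothesis $\Hyp$, (P1) holds at almost every point of $\R^d\times\Hyp$.
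\item[(b)] If $d\ge2$, then almost every $(s,\theta)$ is identifiable if and only if (D3) holds.
\end{itemize}
\end{theorem}

Since (A4) implies (P1) and (A3) implies (P2), part (a) contains the main theorem of Fales et al.\cite{fales} Its proof follows theirs and that of Duan et al,\cite{duan} with transitions pooled over the session. Part (b) says exactly when both parameter assumptions can be discarded outside a null set. That linear restrictions can exclude aliases is known in econometrics.\cite{phillips,blevins} In our setting the restrictions are the affine dependencies among the points of $\U\cup\{0\}$.

\subsection{The Observed Signal}

Fales et al\cite{fales} pass from the states to the BOLD signal in their Theorem~4, whose proof compares two trajectories at a common value of $\beta$. An unknown intercept needs a further argument, because a change in $\beta$ can be offset by a change in the state sequence. Assume $h(r)\ne0$, and define the scalar sequence $g$ by
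\begin{equation}\label{eq:g}
\sum_{i=1}^jh[i]\,g[j-i]=1,\qquad j\ge1 .
\end{equation}

\begin{itemize}
\item[(D4)] Either $u[0]=0$ and $n_0\ge d+2$, or there is a condition $v$ with $n_v\ge d+3$ such that $g$ is not constant on $\T_v$.
\end{itemize}

\begin{theorem}\label{thm:bold}
Assume $h(r)\ne0$ and (D4), and let $\Hyp$ be any hypothesis. The following holds for almost every $(s,\theta)\in\R^d\times\Hyp$ and every $\beta$. If $(s',\theta',\beta')$ gives the same means \eqref{eq:bold} as $(s,\theta,\beta)$, then $\beta'=\beta$ and $Z(s',\theta')=Z(s,\theta)$.
\end{theorem}

Once $\beta$ is known, the means up to any scan determine all earlier states. Under (D4), the almost-everywhere conclusions about identifiability in Theorems~\ref{thm:main}--\ref{thm:recur} therefore hold for the mean BOLD signal with unknown intercept.

\section{Applications to Experimental Design}\label{sec:app}

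Let $n_u^+$ be the number of occurrences of $u$ in the extended list. Suppose that every set of at most $m+1$ points of $\U\cup\{0\}$ is affinely independent. It is then enough to maximize \eqref{eq:def} over $\R^m$ and the affine hulls of at most $m$ of these points, which gives
\[
\delta=\max\Big\{0,\ (d+1)(m+1)-\sum_u\min(n_u^+,d+1)\Big\}.
\]
The two designs of Section~\ref{sec:example} have $\delta=24-24=0$ and $\delta=24-20=4$. This proves the claims made there.

In general, such a count is not enough. Take $d=7$ and a $2\times2\times2$ factorial design with $n_u^+=8$ when $u_3=0$ and $n_u^+=1$ when $u_3=1$. The sum above is 36, which exceeds $(d+1)(m+1)=32$. Yet the plane $u_3=0$ shows that $\delta\ge4$.

The simulated and real designs analyzed by Fales et al\cite{fales} consist of rest and $m$ other conditions, which together form an affine basis. Condition (D3) fails for all such designs. The proof of Theorem~\ref{thm:recur}(b) shows that one nonreal eigenvalue under any condition then destroys identifiability in the sense of Definition~\ref{def:id}, although the alias need not obey a sparse hypothesis. The defect is cheap to repair when $m\ge2$. If a design satisfying (D2) presents rest and each stimulus alone, a single added interval with all stimuli present yields (D3). Full factorial designs with $m\ge2$ also satisfy (D3), because a hyperplane contains at most half of the vertices of a cube.

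\section{Discussion}\label{sec:disc}

For the fully connected model, generic local identifiability is a property of the list of stimulus vectors and not of its order. Blocks play no structural role, and the deficiency \eqref{eq:def} says how many parameters a design leaves undetermined. An affine subspace attaining the maximum also shows where the design is weak: more intervals are needed outside that subspace. These statements concern noiseless data. Stimulus order will still affect precision, and we make no claim that the shortest designs are well conditioned.

Two questions remain open. First, we have not characterized global identifiability for designs that satisfy (D1) but not (D2) and have all onsets on the scan grid. For these, we prove only that almost every fiber is discrete. Second, a sparse hypothesis is a null subset of $\Theta$, so Theorems~\ref{thm:main}, \ref{thm:jitter}, and \ref{thm:recur}(b) do not apply to it. Theorems~\ref{thm:recur}(a) and \ref{thm:bold} do, but an exact criterion would have to involve the connectivity graph as well as the design.

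\clearpage
\appendix
\numberwithin{equation}{section}
{\centering\LARGE Supplementary Materials\par}

\section{Auxiliary Results}\label{app:aux}

We use two standard facts without further comment. An analytic function on a connected open set either vanishes identically or has a null zero set. The functions $\tau^ke^{\lambda\tau}$, for distinct pairs $(k,\lambda)$ with $k$ a nonnegative integer and $\lambda\in\mathbb C$, are linearly independent on any interval. Primes mark quantities computed from a competing parameter, never derivatives.

\begin{lemma}[Matroid union theorem; see Oxley,\cite{oxley} Section 11.3]\label{lem:union}
In a finite list $E$ of vectors, the largest total size of $k$ disjoint linearly independent sublists is
$\min_{E'\subseteq E}\{|E\setminus E'|+k\rank E'\}$.
\end{lemma}

Apply this with $k=d+1$ to the vectors $(1,u)$, where $u$ runs through the extended list. Enlarging $E'$ to all entries in its affine hull does not raise its rank, and the entries in an affine subspace $F$ have rank at most $m+1-\codim F$. Hence the largest total size of $d+1$ disjoint affinely independent sublists is
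\begin{equation}\label{eq:union}
\min_F\{\nu(F)+(d+1)(m+1-\codim F)\}=p+1-\delta .
\end{equation}
In particular, (D1) is equivalent to $\delta=0$.

\begin{lemma}[Culver\cite{culver}]\label{lem:culver}
A real square matrix has exactly one real logarithm if and only if its eigenvalues are real and positive and none of its Jordan blocks is repeated.
\end{lemma}

\begin{lemma}\label{lem:span}
Let $\Hyp$ be a hypothesis, $\T\subseteq\{0,\dots,N\}$, and $E\subseteq\R^\T$ a fixed subspace of codimension at least $d$. At almost every point of $\R^d\times\Hyp$, the vectors $(z_a[j])_{j\in\T}$, $a=1,\dots,d$, are linearly independent modulo $E$.
\end{lemma}

\begin{proof}
The conclusion is the nonvanishing of some analytic minor, so one example suffices. The vectors $(q^j)_{j\in\T}$ with $q>0$ span $\R^\T$, because a nonzero polynomial has finitely many roots. Choose $q_1,\dots,q_d$ whose vectors are independent modulo $E$. Take $s=(1,\dots,1)^\top$, $A=r^{-1}\diag(\log q_1,\dots,\log q_d)$, $B_i=0$, and $C=0$. Then $z_a[j]=q_a^j$.
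\end{proof}

\section{Detailed Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Replacing $\theta$ by $r\theta$, we may take $r=1$. For a direction $\dot\theta\in\Theta$, let $\dot M(u)$ be the corresponding matrix in \eqref{eq:step}. Let $\mathcal D_M$ be the derivative of the matrix exponential at $M$. Define the $dN\times dp$ matrix $J(s,\theta)$ by
\begin{equation}\label{eq:J}
(J\dot\theta)_{j,a}=\Big(\mathcal D_{M(u[j])}\big[\dot M(u[j])\big]\,x[j]\Big)_a,\qquad 0\le j<N,\quad1\le a\le d .
\end{equation}
Differentiating \eqref{eq:step} shows that $(\dot s,\dot\theta)$ lies in the kernel of the Jacobian of $Z$ exactly when $\dot s=0$ and $J\dot\theta=0$. That Jacobian therefore has rank $d+\rank J$. We must show that the maximum rank of $J$ is $d(p-\delta)$.

\subsubsection*{Freeing the eigenvalues}

Choose an affine function $\ell$ with distinct positive values on $\U$. Let $\theta^\circ$ be the parameter with $A(u)=\ell(u)\diag(1,\dots,d)$ and $C=0$. On a small ball $V$ around $\theta^\circ$, each $M(u)$, $u\in\U$, has simple real eigenvalues $\lambda_0(u)=0,\lambda_1(u),\dots,\lambda_d(u)$ with spectral projectors $P_0(u),\dots,P_d(u)$. These are analytic in $\theta$, and we number them so that $\lambda_a(u)=a\ell(u)$ at $\theta^\circ$.

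Put $q_a(u)=e^{\lambda_a(u)}$. The identity $\mathcal D_M[E]=\int_0^1e^{(1-\sigma)M}Ee^{\sigma M}\,d\sigma$ gives the standard formulas\cite{higham}
\begin{equation}\label{eq:spectral}
T_u=\sum_{a=0}^dq_a(u)P_a(u),\qquad
\mathcal D_{M(u)}[E]=\sum_{a,b=0}^d\gamma_{ab}(u)P_a(u)EP_b(u),
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma_{aa}(u)=q_a(u),\qquad
\gamma_{ab}(u)=\frac{q_a(u)-q_b(u)}{\lambda_a(u)-\lambda_b(u)}\quad(a\ne b).
\end{equation}
Now keep $q_0(u)=1$, but regard $q=(q_a(u):1\le a\le d,\ u\in\U)$ as an array of free complex variables. Substituting the right sides of \eqref{eq:spectral} into \eqref{eq:step} and \eqref{eq:J} defines a matrix $\widetilde J(s,\theta,q)$ that is polynomial in $q$. Let
\[
G=\Big\{q:\ \text{all }q_a(u)\neq0,\text{ and }\prod_{a=1}^dq_a(u)\text{ is the same for all }u\in\U\Big\}.
\]
This is a connected complex manifold, being a product of $(d-1)|\U|+1$ copies of $\mathbb C\setminus\{0\}$.

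\begin{lemma}\label{lem:free}
If a minor of $J$ vanishes on $\R^d\times\Theta$, then the same minor of $\widetilde J(s,\theta^\circ,q)$ vanishes for all $s\in\R^d$ and $q\in G$.
\end{lemma}

\begin{proof}
For an integer array $k=(k_a(u))$, write $k\cdot\lambda=\sum k_a(u)\lambda_a(u)$ and $q^k=\prod q_a(u)^{k_a(u)}$, where $1\le a\le d$ and $u\in\U$.

\textbf{Step (i).} We show that if $k\cdot\lambda$ vanishes on $V$, then $q^k=1$ on $G$. Fix distinct $a,b\ge1$ and put $\mu_u=(a-b)\ell(u)/2$. Perturb $\theta^\circ$ by adding a small number $\eta$ to the $(a,b)$ and $(b,a)$ entries of $A$. Only $\lambda_a(u)$ and $\lambda_b(u)$ change, and they become
\[
\tfrac12(a+b)\ell(u)\pm\mu_u\sqrt{1+\eta^2/\mu_u^2}.
\]
The coefficient of $\eta^{2l}$ in $k\cdot\lambda$ must vanish. Since $\binom{1/2}{l}\ne0$, we obtain
\[
\sum_{u}\{k_a(u)-k_b(u)\}\mu_u^{1-2l}=0\qquad\text{for all }l\ge1 .
\]
The numbers $\mu_u^{-2}$ are distinct and nonzero, so this Vandermonde system gives $k_a(u)=k_b(u)$. Thus $k_a(u)=k(u)$ does not depend on $a$. The perturbation $A\mapsto A+\eta I$ next gives $\sum_uk(u)=0$. If $\chi$ is the common value of $\prod_aq_a(u)$, then $q^k=\chi^{\sum_uk(u)}=1$.

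\textbf{Step (ii).} In the definition of $\widetilde J$, multiply every $\gamma_{ab}$ with $a\ne b$ by a new variable $\epsilon$. The minor becomes a finite sum $\sum_kf_k(s,\theta,\epsilon)q^k$, where each $f_k$ is polynomial in $\epsilon$ and analytic in $\theta\in V$. Replacing $\theta$ by $\tau\theta$, with $\tau>0$, multiplies all eigenvalues of $M(u)$ by $\tau$ and preserves the projectors. The minor of $J(s,\tau\theta)$ therefore equals
\[
\sum_kf_k(s,\theta,1/\tau)\,e^{\tau\,k\cdot\lambda(\theta)},
\]
and by assumption this is zero for all $\tau>0$.

Call $k$ and $k'$ equivalent if $(k-k')\cdot\lambda$ vanishes on $V$. For almost every $\theta\in V$, inequivalent arrays in the sum have different exponents $k\cdot\lambda(\theta)$. For such $\theta$, the sum of $f_k(s,\theta,\cdot)$ over each equivalence class is the zero polynomial. By continuity, the same holds at $\theta^\circ$. By Step (i), equivalent arrays give the same monomial $q^k$ on $G$. Hence $\sum_kf_k(s,\theta^\circ,1)q^k=0$ on $G$.
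\end{proof}

\subsubsection*{A minor at the diagonal system}

Take $s^\circ=(1,\dots,1)^\top$. At $\theta^\circ$ the $P_a(u)$ are the coordinate projectors, so the state used in $\widetilde J(s^\circ,\theta^\circ,q)$ has coordinates
\[
Q_b(j)=\prod_{i<j}q_b(u[i]),\qquad b=0,\dots,d .
\]
Row $(j,a)$ of this matrix is the linear form $\sum_b\gamma_{ab}(u[j])Q_b(j)\dot M_{ab}(u[j])$. Put $\phi_0(u)=u$ and $\phi_b(u)=(1,u^\top)^\top$ for $b\ge1$. The entry $\dot M_{ab}(u)$ is an arbitrary linear function of $\phi_b(u)$, with separate coefficients for each pair $(a,b)$. Thus $\widetilde J(s^\circ,\theta^\circ,q)$ is block diagonal after reordering. It has one $N\times p$ block for each $a\in\{1,\dots,d\}$, whose $j$th row is
\begin{equation}\label{eq:row}
\big(\gamma_{ab}(u[j])\,Q_b(j)\,\phi_b(u[j])^\top\big)_{b=0,\dots,d}.
\end{equation}

By \eqref{eq:union}, the extended list has $d+1$ disjoint affinely independent sublists of total size $p+1-\delta$. We may assume that one of them contains the adjoined rest entry. Indeed, if none does, maximality puts that entry in the affine hull of each sublist, and it can be exchanged for a member with nonzero affine coefficient. Number the sublists $0,\dots,d$ so that sublist $0$ contains the adjoined entry, and then delete that entry. For each $b$, the vectors $\phi_b(u)$ from sublist $b$ are now linearly independent. If $\rho_b$ is their number, then $\sum_b\rho_b=p-\delta$.

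Choose $\rho_b$ coordinates of $\phi_b$, forming a vector $\psi_b$, such that the $\psi_b(u)$ from sublist $b$ are a basis of $\R^{\rho_b}$. Let $\mathcal R_u\subseteq\T_u$ be the set of times at which the sublists use condition $u$, and put $k_u=|\mathcal R_u|$. Let $\Delta_a(q)$ be the minor of \eqref{eq:row}, of order $p-\delta$, formed from these columns and the rows in $\bigcup_u\mathcal R_u$.

An \emph{allocation} is a family $S=(S_u)_{u\in\U}$ of subsets of $\{0,\dots,d\}$ such that $|S_u|=k_u$ and each index $b$ belongs to exactly $\rho_b$ of the sets. The selected rows for condition $u$ are all linear combinations of the same $d+1$ vectors, namely the $\psi_b(u)$ placed in their respective column groups. Taking the exterior product of the rows, one condition at a time, gives
\begin{equation}\label{eq:expand}
\Delta_a(q)=\sum_Sc(S)\prod_{u\in\U}\omega_u(S_u),
\end{equation}
where the sum is over allocations and
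\[
c(S)=\pm\prod_{b=0}^d\det[\psi_b(u)]_{u:\,b\in S_u},\qquad
\omega_u(S_u)=\det[Q_b(j)]_{j\in\mathcal R_u,\,b\in S_u}\prod_{b\in S_u}\gamma_{ab}(u).
\]
Empty determinants and products equal one. Call $S$ \emph{admissible} if $c(S)\ne0$. A condition occurs at most once in each sublist, so assigning to $u$ the indices of the sublists that contain it gives an admissible allocation.

\begin{lemma}\label{lem:nonzero}
If $d\ge2$, then $\Delta_a$ is not identically zero on $G$, for each $a\in\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
\textbf{Step (i).} We first select an allocation and a subset of $G$. Start from any admissible allocation, and let $O_u$ be its set for $u$ with the indices $0$ and $a$ removed. Among all admissible allocations $S$ with $S_u\setminus\{0,a\}=O_u$ for every $u$, choose one that minimizes
\[
|\{u:O_u\ne\emptyset,\ 0\in S_u\}| .
\]
Call $u$ \emph{pinned} if $O_u\ne\emptyset$ and $0\notin S_u$. Call $u$ \emph{single} if $S_u$ is $\{0\}$ or $\{a\}$.

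Let $\W$ be the vector space of real arrays $w=(w_b(u):1\le b\le d,\ u\in\U)$ such that
\begin{itemize}
\item[(W1)] $\sum_{b=1}^dw_b(u)$ does not depend on $u$;
\item[(W2)] $w_b(u)=w_a(u)$ for $b\in\{1,\dots,d\}\setminus O_u$;
\item[(W3)] $w_a(u)=0$ when $u$ is pinned.
\end{itemize}
Also put $w_0(u)=0$. Let $\zeta_u=e^{2\pi\ii/d}$ if $0\in S_u$, and $\zeta_u=1$ otherwise. Set
\[
q_b(u)=\zeta_ue^{w_b(u)},\qquad 1\le b\le d .
\]
Since $\zeta_u^d=1$, (W1) gives $q\in G$. From now on, all quantities are analytic functions of $w\in\W$.

\textbf{Step (ii).} We factor $\Delta_a$ on $\W$. Let $S'$ be an allocation whose term in \eqref{eq:expand} is not identically zero there; in particular, $S'$ is admissible. By (W2), $\gamma_{ab}(u)=0$ for $b\notin O_u\cup\{0,a\}$. Hence $S'_u\setminus\{0,a\}\subseteq O_u$ for all $u$. Each index occurs equally often in $S$ and $S'$, so these inclusions are equalities.

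For pinned $u$, (W3) gives $q_a(u)=1$ and $\gamma_{a0}(u)=0$, so $0\notin S'_u$. Therefore
\[
\{u:O_u\ne\emptyset,\ 0\in S'_u\}\subseteq\{u:O_u\ne\emptyset,\ 0\in S_u\},
\]
and equality holds by the choice of $S$. Since $|S'_u|=|S_u|$, it follows that $S'_u=S_u$ whenever $O_u\ne\emptyset$. The same is true when $O_u=\emptyset$ and $k_u\in\{0,2\}$. Thus $S'$ can differ from $S$ only at single conditions, and
\begin{equation}\label{eq:factor}
\Delta_a=\Gamma\prod_{u\text{ not single}}\omega_u(S_u),\qquad
\Gamma=\sum_{S'}c(S')\prod_{u\text{ single}}\omega_u(S'_u).
\end{equation}
The sum is over allocations obtained from $S$ by redistributing the sets $\{0\}$ and $\{a\}$ among the single conditions, with the number of each unchanged.

At $w=0$ we have $\gamma_{a0}(u)=(\zeta_u-1)/\lambda_a(u)$. Because $d\ge2$, this is nonzero exactly when $0\in S_u$. Every $S'\ne S$ in the sum gives $\{0\}$ to some $u$ with $S_u=\{a\}$, so its term vanishes at $w=0$. The term for $S$ does not, since $\gamma_{aa}(u)$ and $Q_b(j)$ never vanish. Hence $\Gamma(0)\ne0$.

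\textbf{Step (iii).} It remains to show that no $\omega_u(S_u)$ is identically zero on $\W$. Define $w^*\in\W$ by
\[
w_a^*(v)=\begin{cases}1/d&\text{if }O_v=\emptyset,\\0&\text{if }v\text{ is pinned},\\1/(2d)&\text{otherwise,}\end{cases}
\qquad
w_b^*(v)=w_a^*(v)+\frac{1-d\,w_a^*(v)}{|O_v|}\quad(b\in O_v),
\]
with the other entries given by (W2). Each sum in (W1) equals one. For all $v\in\U$ and $b\ge1$,
\begin{equation}\label{eq:order}
0=w_0^*(v)\le w_a^*(v)\le w_b^*(v).
\end{equation}
The first inequality is strict when $0\in S_v$, and the second is strict when $b\in O_v$.

Fix $u$. No factor $\gamma_{ab}(u)$ with $b\in S_u$ is identically zero: evaluate it at $w^*$ if $b\in O_u$, and at $w=0$ if $b\in\{0,a\}$. Only $\det[Q_b(j)]$ remains, and we may assume $k_u\ge2$. Put $W_b(j)=\sum_{i<j}w_b(u[i])$. We claim that some $w\in\W$ has the following property:
\begin{equation}\label{eq:mono}
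W_{b'}-W_b\text{ is strictly monotone on }\mathcal R_u\text{ for all distinct }b,b'\in S_u .
\end{equation}
For $j<j'$ in $\mathcal R_u$, the increment of this difference is
\[
\sum_{j\le i<j'}\{w_{b'}(u[i])-w_b(u[i])\},
\]
and the term $i=j$ has $u[i]=u$. If $|O_u|\le1$, then \eqref{eq:order} shows that $w^*$ has the property. If $|O_u|\ge2$, choose distinct nonzero numbers $\epsilon_b$, $b\in O_u$, with sum zero, and put $\epsilon_0=\epsilon_a=0$. Add $K\epsilon_b$ to $w_b^*(u)$ for $b\in O_u$, leaving all other entries unchanged. The new array lies in $\W$. For large $K$, every increment for a pair that meets $O_u$ has the sign of $\epsilon_{b'}-\epsilon_b$. The pair $\{0,a\}$, if contained in $S_u$, is still covered by \eqref{eq:order}. This proves the claim.

Fix such a $w$, and write $b\prec b'$ when $W_{b'}-W_b$ increases on $\mathcal R_u$. This is a total order on $S_u$, since it compares the increments of the $W_b$ between the first two times in $\mathcal R_u$. At the point $\tau w$, the term of $\det[Q_b(j)]$ belonging to a bijection $\sigma:S_u\to\mathcal R_u$ has modulus $\exp\{\tau\sum_bW_b(\sigma(b))\}$. If $b\prec b'$ and $\sigma(b)>\sigma(b')$, then exchanging these two values strictly increases the sum, by \eqref{eq:mono}. The order-preserving bijection is therefore the unique maximizer. Its term dominates as $\tau\to\infty$, so the determinant is not identically zero.

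Thus \eqref{eq:factor} is a product of analytic functions on $\W$, none of which is identically zero. The product is therefore not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $G$ is connected, Lemma~\ref{lem:nonzero} shows that $\prod_{a=1}^d\Delta_a$ is not identically zero on $G$. Up to sign, this product is a minor of $\widetilde J(s^\circ,\theta^\circ,q)$ of order $d(p-\delta)$. By Lemma~\ref{lem:free}, the corresponding minor of $J$ is a nonzero analytic function. Outside its zero set, $\rank J\ge d(p-\delta)$.

For the reverse inequality, let $F$ attain the maximum in \eqref{eq:def}. Put $\iota=0$ if $0\in F$, and $\iota=1$ otherwise. The affine functions vanishing on $F$ form a space of dimension $\codim F$, and the linear ones form a space of dimension $\codim F-\iota$. Hence the directions $\dot\theta$ for which $\dot M$ vanishes on $F$ form a space of dimension $d\{(d+1)\codim F-\iota\}$. On this space, only the rows of $J$ with $u[j]\notin F$ can be nonzero, and there are $d\{\nu(F)-\iota\}$ of them. So $\dim\ker J\ge d\delta$ everywhere. This proves the rank formula, and part (b) follows from the constant rank theorem.

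For part (a), let $f$ consist of $d+dp$ coordinates of $Z$ whose Jacobian determinant is not identically zero. By Sard's theorem, the critical values of $f$ form a null set. Its preimage is also null, because $f$ is a local diffeomorphism outside a closed null set. At every remaining point, the level set of $f$ is closed and consists of isolated points. It contains the fiber and meets each bounded set in finitely many points.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jitter}}

Put $\bar\tau=t_{N'}-t_N$. We first consider a single change of stimulus.

\begin{lemma}\label{lem:switch}
Let $v\ne\tilde v$. For almost every $(z,\theta)$, with $x=(1,z^\top)^\top$, the following holds. If $\theta'\in\Theta$ satisfies
\begin{equation}\label{eq:switch}
e^{\tau M(\tilde v)}e^{(\bar\tau-\tau)M(v)}x=e^{\tau M'(\tilde v)}e^{(\bar\tau-\tau)M'(v)}x\qquad(0\le\tau\le\bar\tau),
\end{equation}
then $M'(v)=M(v)$ and $M'(\tilde v)=M(\tilde v)$.
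\end{lemma}

\begin{proof}
Write $M_0,A_0$ for the matrices at $v$ and $M_1,A_1$ for those at $\tilde v$. The linear map $\theta\mapsto(A_0,A_1,C)$ is onto, so we may treat these three matrices as free. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A_1$, and let $\mu_0=0,\mu_1,\dots,\mu_d$ be those of $M_0$. Almost everywhere, the $d(d+1)$ numbers $\lambda_a-\mu_b$ are distinct and nonzero, and $z$ differs from the equilibrium $z_\infty=-A_1^{-1}C\tilde v$. Let $\Pi_a$ and $P_b$ be the spectral projectors of $A_1$ and $M_0$, and let $D$ consist of the last $d$ rows of $M_1-M_0$.

\textbf{Step (i).} Almost everywhere, $\Pi_aDP_bx\ne0$ for all $a$ and $b$. To see this, fix $A_0$, $C$, and $z$ such that all $P_bx$ are nonzero and $Cv,C\tilde v$ are not both zero. This excludes a null set. We can write $\xi_b:=DP_bx=A_1\alpha_b+\eta_b$, where $\alpha_b$ and $\eta_b$ do not depend on $A_1$. They are not both zero: for $b\ge1$ we have $P_bx=(0,\alpha_b^\top)^\top$, while $\alpha_0=-A_0^{-1}Cv$ and $\eta_0=C\tilde v$.

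The assertion says that each $\xi_b$ is cyclic for $A_1$, that is, $\det[\xi_b,A_1\xi_b,\dots,A_1^{d-1}\xi_b]\ne0$. This is a polynomial in $A_1$, so it suffices to find one complex matrix at which it is nonzero. If $\eta_b\ne0$, take a small nonzero multiple of a matrix for which $\eta_b$ is cyclic. If $\eta_b=0$, take an invertible matrix for which $\alpha_b$ is cyclic.

\textbf{Step (ii).} Differentiate the left side of \eqref{eq:switch} in $\tau$. Its last $d$ coordinates are
\[
e^{\tau A_1}De^{(\bar\tau-\tau)M_0}x=\sum_{a=1}^d\sum_{b=0}^de^{\tau(\lambda_a-\mu_b)}e^{\bar\tau\mu_b}\,\Pi_aDP_bx .
\]
This sum has $d(d+1)$ distinct exponents, all with nonzero coefficients. On the right side, each exponent is an eigenvalue of $A_1'$ minus an eigenvalue of $M_0'$. Both matrices must therefore have simple spectra, and the terms on the two sides match one to one.

On either side, two coefficients are parallel exactly when they have the same index $a$. After renumbering, $A_1'$ thus has the same eigenvectors as $A_1$, and $\{\lambda_a'-\mu_b'\}_b=\{\lambda_a-\mu_b\}_b$ for each $a$. Summing over $b$ gives
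\[
A_1'=A_1+\kappa I,\qquad\kappa=(\tr M_0'-\tr M_0)/(d+1)\in\R .
\]
Because $0$ is an eigenvalue of $M_0'$, each $\lambda_a'$ is one of the nonzero exponents. So $A_1'$ is invertible and has an equilibrium $z_\infty'$.

\textbf{Step (iii).} The last $d$ coordinates of the left side of \eqref{eq:switch} are
\[
z_\infty+e^{\tau A_1}\,[-z_\infty,\ I]\,e^{(\bar\tau-\tau)M_0}x ,
\]
and the second summand contains only nonzero exponents. The same is true on the right, so $z_\infty'=z_\infty$. Setting $\tau=\bar\tau$ gives $z-z_\infty=e^{\kappa\bar\tau}(z-z_\infty)$. Hence $\kappa=0$ and $M_1'=M_1$.

Canceling $e^{\tau M_1}$ in \eqref{eq:switch} and differentiating at $\tau=\bar\tau$, we get $M_0^kx=(M_0')^kx$ for all $k\ge0$. These vectors span $\R^{d+1}$, since $M_0$ has simple spectrum and every $P_bx$ is nonzero. Therefore $M_0'=M_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jitter}]
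By Theorem~\ref{thm:main}, almost every $(s,\theta)$ has a countable fiber under the first $N$ intervals. Since $s\mapsto z[N]$ is an affine bijection, we may also assume that Lemma~\ref{lem:switch} applies at $(z[N],\theta)$ to every pair $(v_0,v_l)$ with $v_l\ne v_0$. Fix such a point, and let $(s,\theta')$ be another point of its fiber. The two values of $x[N']$ differ by
\[
\big\{e^{\tau_LM(v_L)}\cdots e^{\tau_0M(v_0)}-e^{\tau_LM'(v_L)}\cdots e^{\tau_0M'(v_0)}\big\}\,x[N],
\]
which is analytic in the durations. Suppose that it vanished on the whole simplex of durations. By continuity it would vanish on each edge where only $\tau_0$ and $\tau_l$ are nonzero. Lemma~\ref{lem:switch} would then give $M'(v_l)=M(v_l)$ for all $l$, and hence $\theta'=\theta$, a contradiction.

Each competitor thus reproduces $z[N']$ only for a null set of durations, and there are countably many competitors. The set of triples $(s,\theta,(\tau_l))$ at which identifiability fails is measurable, being the projection of a $\sigma$-compact set. Fubini's theorem completes the proof.
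\end{proof}

\subsection{Proof of Theorem \ref{thm:recur}}

\begin{proof}[Proof of part (a)]
Let $(s',\theta')$ lie in the fiber, so that $s'=s$. By \eqref{eq:step}, $(T'_{v_i}-T_{v_i})x[j]=0$ for $j\in\T_{v_i}$. At rest, the first columns of the two matrices agree automatically. Thus (P1) gives
\begin{equation}\label{eq:sameT}
T'_{v_i}=T_{v_i},\qquad i=0,\dots,m .
\end{equation}
The exponential is injective on $\R$ and has nonzero derivative, so by (P2) the matrix $e^{rA(v_i)}$ satisfies the condition of Lemma~\ref{lem:culver}. Hence $A'(v_i)=A(v_i)$. Comparing first columns in \eqref{eq:sameT} gives
\[
\Big(\int_0^re^{\sigma A(v_i)}\,d\sigma\Big)(C'-C)v_i=0 .
\]
The integral has positive eigenvalues, so $C'v_i=Cv_i$. Therefore $M'$ and $M$ agree on an affine basis, and $\theta'=\theta$.

For the second assertion, apply Lemma~\ref{lem:span} with $\T=\T_{v_i}$. Take $E$ to be the constant sequences when $v_i\ne0$, and $E=\{0\}$ when $v_i=0$.
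\end{proof}

\begin{proof}[Proof of part (b)]
\textbf{Necessity.} Suppose that (D3) fails for a hyperplane $F$. By (D2), exactly one point $v$ of $\U\cup\{0\}$ lies outside $F$. Let $\ell$ be the affine function that vanishes on $F$ and has $\ell(v)=1$. On a nonempty open set of parameters, $A(v)$ has a nonreal eigenvalue. Let $P$ be the spectral projector of $M(v)$ for this eigenvalue, and put $K=(2\pi\ii/r)(P-\overline P)$.

The matrix $K$ is real and nonzero, commutes with $M(v)$, and satisfies $e^{rK}=I$. Its first row is zero, and so is its first column when $v=0$. When $v\ne0$ we have $\ell(0)=0$. In both cases $M'(u)=M(u)+\ell(u)K$ comes from a parameter $\theta'\ne\theta$ in $\Theta$. Since $T'_u=T_u$ for all $u\in\U$, identifiability fails on a set of positive measure.

\textbf{Sufficiency.} Let $\Omega$ be the set of $\theta$ for which each $T_u$, $u\in\U$, has $d+1$ distinct eigenvalues. It is open. Its complement is null, because the discriminants are analytic and are nonzero when $A=\diag(1,\dots,d)$, $B_i=0$, and $C=0$.

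Suppose that $\theta\in\Omega$ and that a matrix $M'$ with zero first row satisfies $e^{rM'}=T_u$. Then $M'$ commutes with $T_u$, so it has the same eigenvectors as $M(u)$. Corresponding eigenvalues differ by integer multiples of $2\pi\ii/r$, and those belonging to the left eigenvector $(1,0,\dots,0)$ are both zero. Hence
\begin{equation}\label{eq:alias}
M'-M(u)=\begin{pmatrix}0&0\\ LA(u)^{-1}Cu&L\end{pmatrix},\qquad L=\frac{2\pi\ii}{r}\sum_{a=1}^dk_a\Pi_a,
\end{equation}
where the $k_a$ are integers and the $\Pi_a$ are the spectral projectors of $A(u)$. In particular, $L$ commutes with $A(u)$ and $e^{rL}=I$.

Use $A_i=A(v_i)$, $i=0,\dots,m$, and $C$ as coordinates on $\Theta$. Cover $\Omega$ by countably many sets $V\subseteq\Omega$, each a product of open balls in these coordinates, on which the projectors of each $A_i$ are analytic in $A_i$. Fix $V$, and fix integers in \eqref{eq:alias} for each $v_i$. This defines analytic functions $L_i=L_i(A_i)$ and corresponding block matrices $K_i$. Multiplying $A_i$ by a scalar close to one leaves $L_i$ unchanged.

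Let $\ell_i$ be the affine function that equals one at $v_i$ and zero at the other points of the basis. By part (a), \eqref{eq:sameT} holds throughout the fiber of almost every point. Every competitor of such a point in $\R^d\times V$ therefore has the form
\[
M'(u)=M(u)+\sum_{i=0}^m\ell_i(u)K_i
\]
for one of countably many choices of integers. To be a competitor, $M'$ must be real, the first column of $M'(0)$ must vanish, and $e^{rM'(u[j])}x[j]=x[j+1]$ must hold for all $j$. These equations are analytic on $\R^d\times V$. It suffices to show that they cannot hold identically unless all the integers are zero.

Suppose that they hold identically with, say, $L_0\ne0$. By (D3), applied to the hyperplane $\ell_0=0$, some $v\in\U\cup\{0\}$ other than $v_0$ has $\ell_0(v)\ne0$. Since $v\ne v_0$, another coordinate is also nonzero, say $\ell_1(v)$.

If $v=0$, the condition on $M'(0)$ reads $\sum_i\ell_i(0)L_iA_i^{-1}Cv_i=0$. It is linear in $C$ and holds on an open set, so it holds for all $C$. For arbitrary $\xi\in\R^d$, take
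\[
Cu=\{\ell_0(u)/\ell_0(0)-\ell_1(u)/\ell_1(0)\}\,\xi ,
\]
which is linear in $u$. This gives $L_0A_0^{-1}=L_1A_1^{-1}$. Rescaling $A_0$ alone forces $L_0=0$, a contradiction.

If $v\ne0$, then $v=u[j]$ for some $j$. As $s$ varies, $x[j]$ spans $\R^{d+1}$ while $M'$ stays fixed, so $e^{rM'(v)}=T_v$. By \eqref{eq:alias}, the real matrix $L=\sum_i\ell_i(v)L_i$ satisfies $e^{rL}=I$ and commutes with $A(v)=\sum_i\ell_i(v)A_i$. Rescaling $A_0$, and then $A_1$, shows that $L$ commutes with each of them.

For almost every pair $(A_0,A_1)$, only scalar matrices commute with both. Indeed, this is a maximal rank condition on the commutator equations, and it holds for $\diag(1,\dots,d)$ and the all-ones matrix. A real scalar matrix with $e^{rL}=I$ is zero, so $L=0$ on $V$ by continuity. It follows that $L_0$ does not depend on $A_0$. It therefore commutes with an open set of matrices and is scalar. Being real with $e^{rL_0}=I$, it is zero, again a contradiction.
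\end{proof}

\subsection{Proof of Theorem \ref{thm:bold}}

\begin{proof}
Put $\eta=\beta-\beta'$. Since $h[1]\ne0$, equations \eqref{eq:bold} and \eqref{eq:g} show that the means agree exactly when
\[
z'[j]=z[j]+g[j]\,\eta,\qquad j=0,\dots,N .
\]
Let $v$ be rest in the first case of (D4), and the stated condition in the second. For $j\in\T_v$, write the two recursions as $z[j+1]=\Phi z[j]+f$ and $z'[j+1]=\Phi'z'[j]+f'$, where $\Phi=e^{rA(v)}$. At rest, $f=f'=0$. Subtracting gives
\begin{equation}\label{eq:intercept}
(\Phi'-\Phi)z[j]+g[j]\,\Phi'\eta-g[j+1]\,\eta+(f'-f)=0,\qquad j\in\T_v .
\end{equation}
Let $E\subseteq\R^{\T_v}$ be spanned by the sequences $g[j]$ and $g[j+1]$, together with the constant sequence in the second case. By (D4), $E$ has codimension at least $d$. Outside a null set that does not depend on the competitor, Lemma~\ref{lem:span} and \eqref{eq:intercept} give $\Phi'=\Phi$.

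In the first case, set $j=0$ in \eqref{eq:intercept} and note that $g[0]=1/h[1]\ne0$. In the second, subtract the equations at two times where $g$ differs. Either way $\Phi\eta=\kappa\eta$, for a number $\kappa$ determined by $h$, $r$, and the design. The analytic function $\det(\Phi-\kappa I)$ is not identically zero on $\Hyp$, as diagonal choices of $A$ show. So $\eta=0$ almost everywhere, which gives $\beta'=\beta$ and $z'[j]=z[j]$ for all $j$.
\end{proof}

\end{document}
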